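\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\hE{\hat{\mathbb{E}}}
\def\One{\mathbf{1}}
\def\calH{\mathcal{H}}
\def\calX{\mathcal{X}}
\def\DIS{\mathrm{DIS}}
\def\be{\mathbf{e}}
\def\bo{\mathbf{o}}
\def\bC{\mathbf{C}}

\title{The Label Complexity of Active Learning\\ with Non-Decomposable Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-regularized counterfactual risk, worst-group error and the F-measure are not averages of a per-example loss. Under such an objective, labels at points where two classifiers agree can decide which of them is better, so the usual argument for the savings of active learning fails.

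We determine what this costs. We consider every nondegenerate monotone Lipschitz function of a fixed number of weighted error rates, with observational data from an arbitrary logging policy. Our upper and lower bounds on the minimax label complexity match up to logarithmic factors and rescaling of the parameters. Non-decomposability contributes one additive term, which does not depend on the hypothesis class. Up to constants, this term vanishes exactly when the objective is within the target accuracy of an increasing function of a cost-sensitive error. We also determine the label complexity of the F-measure. With positive rate $p$, optimal loss $\phi$ and accuracy $\epsilon$, the additional term is $\phi^3/(p\epsilon^2)$ for $\epsilon\lesssim\phi^2$ and is absent for $\epsilon\gtrsim\phi^2$.
\end{abstract}

\section{Introduction}

An active learner saves labels by skipping examples that cannot change its decision. When classifiers are compared by error rate, these examples are easy to recognize, since a point where two classifiers agree adds the same amount to both errors. Many objectives do not behave this way. Counterfactual risk minimization adds the square root of a variance to the error~\cite{SJ15}, worst-group error takes a maximum, and the F-measure is a ratio. Suppose, for example, that two screening rules differ only on a group of borderline patients. Which rule has the higher F-measure depends on how many cases both of them miss in the rest of the population.

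Yan, Chaudhuri and Javidi~\cite{YCJ19} met this obstacle when they combined counterfactual risk minimization with active learning. They observed that regularized comparisons depend on labels outside the disagreement region, and they designed their algorithm to track the minimizer of the plain error. This leaves open whether the obstacle belongs to the method or to the problem. How many labels does it take to optimize a non-decomposable objective itself, and how many of them can observational data supply?

We answer both questions for a general class of objectives. Let $d$ be the VC dimension, $\theta$ the disagreement coefficient, $\nu$ a bound on the error of the best classifier, and $\epsilon$ the target accuracy. Without observational data, the label complexity is, up to logarithms and constant rescalings,
\begin{equation}\label{eq:intro}
\frac{d\nu^2}{\epsilon^2}+\frac{d\min\{\theta\nu,1\}}{\epsilon}+T_\psi(\epsilon,\nu).
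\end{equation}
The first two terms are already needed for the error rate. The third depends only on the objective $\psi$. It is the number of labels needed to detect a change in the shared mistakes of two classifiers that reverses their ranking. With observational data, each term becomes a demand for labels on the least-logged part of the population, and the label complexity is the largest demand that the log does not meet.

The third term is additive and never exceeds order $\nu/\epsilon^2$. Hence, for rich classes and small $\nu$, active learning improves on the passive rate $d\nu/\epsilon^2$ for all of these objectives. The term also obeys a dichotomy. Either the objective can be replaced, at accuracy $\epsilon$, by a fixed cost-sensitive error, or at least order $1/\nu$ labels are needed even to choose between two classifiers.

The same method settles the F-measure, where the dichotomy takes a concrete form. Suppose positives have frequency about $p$ and the best classifier has F-measure about $1-\phi$. For threshold classifiers, any accuracy above order $\phi^2$ costs only polylogarithmically many labels in $1/p$. Any accuracy below order $\phi^2$ costs a number linear in $1/p$.

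\section{Related Work}

Active learning with logged data was introduced in~\cite{YCJ18} and refined in~\cite{YCJ19}. Both papers bound the label complexity of error minimization from above, using disagreement-based learning~\cite{BBL09,H14}. We adopt their data model and their idea of querying only where the log is thin.

For the error rate without logged data, the lower bound $d\nu^2/\epsilon^2$ is due to~\cite{K06,BDL09}, and lower bounds from sparse classes appear in~\cite{HY15}. Hanneke~\cite{H25} showed that the leading term needs no disagreement coefficient. In that special case our bound is a version of his with additional logarithms, and we use his principle of isolating the region that carries the variance. Price and Zhou~\cite{PZ23} give competitive guarantees for the error rate when the marginal is known.

In passive learning, metrics of the confusion matrix are usually reduced to cost-sensitive classification with an unknown cost~\cite{KNRD14,PUG14}. Active methods exist for estimating the F-measure of a given classifier~\cite{SLS10} and for learning under precision constraints~\cite{BIPR12,JJ19}. The closest results to ours concern the maximum error over several distributions. Rittler and Chaudhuri~\cite{RC23} query the agreement region for this objective. Zhang and Zhou~\cite{ZZ25} prove that proper learners need an additive term of order $\nu/\epsilon^2$ per distribution, and their upper bound has a disagreement coefficient in its leading term. We know of no earlier characterization for general objectives, and of no matching bounds for the F-measure.

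Our query distribution is a covering distribution of the kind used for contextual bandits and active learning~\cite{AHKLLS14,HAHLS15,ECKMM24}. We claim no novelty for computing one by multiplicative weights. The quantity $T_\psi$ is a modulus of continuity in the spirit of~\cite{DL91}, taken over rankings. The dichotomy is a quantitative form of the classical fact that translation-invariant preferences are linear~\cite{BG54}, and its proof uses a stability argument in the style of Hyers~\cite{H41}.

\section{Problem Setup}

Let $\calH$ be a class of classifiers $\calX\to\{-1,+1\}$ of VC dimension at most $d\ge1$, and let $D$ be a distribution of $(X,Y)$. The error of $h$ is $l(h)=\Pr(h(X)\ne Y)$.

The learner receives $m\ge0$ logged examples drawn independently from $D$. Each label is revealed with probability $Q_0(X)$, independently of $Y$ given $X$. The logging policy $Q_0$ is known and may vanish. The learner then reads a stream of fresh examples and decides, one at a time, whether to query their labels. Only queries are charged. Since unlabeled examples are free, we take the marginal of $X$ to be known.

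A known weight map $c$ assigns to each $(x,y)$ a probability vector in $\R^k$. The \emph{error profile} of $h$ and its \emph{objective value} are
\[
L(h)=\E\bigl[c(X,Y)\One\{h(X)\ne Y\}\bigr]\in\R_+^k,\qquad \Psi(h)=\psi(L(h)).
\]
The coordinates can record false positives and false negatives, errors in different groups, or errors at different importance weights.

\begin{defn}
Let $\bo=(1/k,\dots,1/k)$ and $0<a\le1$. A function $\psi:\R_+^k\to\R$ is \emph{$a$-regular} if it is nondecreasing in each coordinate, is $1$-Lipschitz in the $\ell_1$ norm, and satisfies $\psi(u+s\bo)\ge\psi(u)+as$ for all $u$ and all $s\ge0$.
\end{defn}

We assume that $\psi$ is $a$-regular. It need not be convex or smooth. Fix $0<\epsilon\le\nu\le1$ and $\theta\ge1$. An instance is \emph{admissible} if $\Psi$ has a minimizer $h^\star\in\calH$ with
\begin{equation}\label{eq:promise}
l(h^\star)\le\nu,\qquad \Pr\bigl(\DIS(B(h^\star,r))\bigr)\le\theta r\quad\text{for all }r\ge\nu.
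\end{equation}
The learner knows $\nu$. Noise below $\epsilon$ is covered by taking $\nu=\epsilon$. A learner \emph{succeeds with $n$ queries} if, on every admissible instance, with probability at least $1-\delta$ it makes at most $n$ queries and returns $\hat h\in\calH$ with $\Psi(\hat h)\le\Psi(h^\star)+\epsilon$. An \emph{improper} learner may return any deterministic classifier.

\paragraph{Notation}
$B(h,r)$ is the set of $h'\in\calH$ with $\Pr(h(X)\ne h'(X))\le r$, and $\DIS(V)$ is the set of points where two members of $V$ differ. We write $|u|$ for the $\ell_1$ norm, so that $|L(h)|=l(h)$, and $\be_j$ for the $j$th unit vector. Let $q$ be the quantile function of $Q_0(X)$. After breaking ties with independent randomness, each instance has a \emph{rank} $U$, uniform on $(0,1]$, with $Q_0(X)=q(U)$. Asymptotic notation in the main text treats $k$ and $a$ as constants. Proofs appear in the Appendix.

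\section{Preference Reversals of Non-Decomposable Objectives}\label{sec:rev}

Mistakes shared by two classifiers add the same vector to both profiles. They matter only if this translation can change which profile is preferred.

\subsection{The Cost of Detecting a Reversal}

\begin{defn}
A \emph{$(\gamma,r)$-reversal} consists of a coordinate $j$, vectors $u,u'\in\R_+^k$ and numbers $b,b'\ge0$ such that
\[
\psi(u+b\be_j)\le\psi(u'+b\be_j),\qquad \psi(u+b'\be_j)>\psi(u'+b'\be_j)+\gamma,
\]
where all four arguments have norm at most $r$. Its \emph{level} is $\beta=\max\{b,b'\}$ and its \emph{step} is $t=|b-b'|$. Let $T_\psi(\gamma,r)$ be the supremum of $\beta/t^2$ over all $(\gamma,r)$-reversals, with $\sup\emptyset=0$.
\end{defn}

It takes about $\beta/t^2$ labels to distinguish a shared error rate $b$ from $b'$. Every reversal satisfies $\gamma<t\le\beta\le r$, so $T_\psi(\gamma,r)\le r/\gamma^2$.

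\subsection{Objectives without Reversals}

An increasing function of a cost-sensitive error has no reversals. The next theorem gives a stable converse. Define the \emph{nonlinearity} of $\psi$ by
\[
N_\psi(r)=\inf_{\chi,w}\ \sup_{u\ge0,\,|u|\le r}\bigl|\psi(u)-\chi(\langle w,u\rangle)\bigr|,
\]
where $\chi$ ranges over nondecreasing functions and $w$ over $\R_+^k$.

\begin{thm}\label{thm:dich}
Let $0<\gamma\le r$.
\begin{enumerate}
\item[(a)] If $N_\psi(2r)<a\gamma/5$, then $T_\psi(\gamma,r)=0$.
\item[(b)] If $N_\psi(r)\ge9k^2\gamma/a^3$, then $\displaystyle T_\psi(\gamma,4r/a)\ge\frac{a^7}{2592k^4}\cdot\frac{N_\psi(r)^2}{r\gamma^2}$.
\end{enumerate}
\end{thm}

Thus $T_\psi$ jumps from zero to at least order $1/r$ as the accuracy passes below the nonlinearity.

\section{Active Learning with Non-Decomposable Objectives}

We now give an algorithm for which reversals are the only additional cost. It first uses disagreement-based elimination to find a set $V$ of classifiers with error $O(\nu)$ that contains a near-optimal one. Three ideas then allow it to choose among them.

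\subsubsection*{Key Technique 1: Estimating Differences Where the Noise Is}

Fix $h_0\in V$. If $h_0$ made no mistakes, then $L(h)-L(h_0)$ could be computed without labels. We only have to estimate how the mistakes of $h_0$ are spread over the sets $\Delta_h=\{x:h(x)\ne h_0(x)\}$. From a small pilot sample we build a mixture of these sets that covers the mistakes. Sampling from the mixture gives low variance for all $h$ at once. Its total mass is $O(\nu)$, however large the disagreement region is.

\subsubsection*{Key Technique 2: Separating the Shared Error}

Once all differences are known, the profiles are determined up to one common vector. We estimate its $j$th coordinate on the classifier with the fewest mistakes of type $j$, which keeps the variance at the level that appears in a reversal. This needs no union bound over $\calH$. The estimate may be off by much more than $\epsilon$, provided that its error cannot cause a reversal.

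\subsubsection*{Key Technique 3: Querying Only What the Log Lacks}

Each stage asks for labels at a bounded density $\lambda:\calX\to\R_+$. The routine $\textsc{Sample}(\lambda)$ takes a block of $m'$ unused logged examples and a block of $n'=\lfloor\sup\lambda\rfloor+1$ stream examples. Let $A=\{x:0<\lambda(x)\le m'Q_0(x)\}$. The routine keeps each labeled logged example in $A$ with probability $\lambda(X)/(m'Q_0(X))$. It queries each stream example outside $A$ with probability $\lambda(X)/n'$. For the resulting labeled sample $S$, write
\[
\hE_S[f]=\sum_{(X,Y)\in S}\frac{f(X,Y)}{\lambda(X)}.
\]
This estimate has mean $\E[f\One\{\lambda>0\}]$. The expected number of queries is $\E[\lambda\One\{m'Q_0<\lambda\}]$.

\subsection{Algorithm}

Let $c_0$ be a large absolute constant, and set
\[
\gamma=\frac{a\epsilon}{20k},\quad \bar r=70k\nu,\quad K=\Bigl\lceil c_0\ln\frac{2k}{\gamma\delta}\Bigr\rceil,\quad m_0=\Bigl\lfloor\frac m{K^4}\Bigr\rfloor,\quad m'=K^3m_0.
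\]
Let $R(V)=\DIS(V)\cap\{U>\gamma\}$ and $\bar c(x)=c(x,+1)+c(x,-1)$. Let $\lambda^\star(z)$ be the supremum of $\beta/t^2$ over the $(\gamma,\bar r)$-reversals with $4\beta\le z$.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Let $V\subseteq\calH$ be a smallest $\gamma$-cover of $\calH$ for the distance $\Pr(h(X)\ne h'(X))$, and let $r=1$.
\item While $r\ge32\nu$: draw $S=\textsc{Sample}(dK^2r^{-1}\One_{R(V)})$, remove from $V$ every $h$ with $\hE_S[\One\{h(X)\ne Y\}]>r/8$, and halve $r$. If $V$ becomes empty, return any classifier.
\item Pick $h_0\in V$. Put $R=R(V)$ and $\xi=\One\{h_0(X)\ne Y\}$. Give each $h\in V$ weight $1$. Run $\textsc{Sample}(dK\gamma^{-1}\One_R)$ and go through its $m'+n'$ examples in order.

Before example $i$, let $\mu_i(x)$ be the weighted fraction of $h\in V$ with $x\in\Delta_h$. If example $i$ enters the sample and has $\xi=1$, multiply the weight of every $h$ with $X_i\in\Delta_h$ by $1+\gamma/(\gamma+\nu\mu_i(X_i))$.

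Average $\mu_i$ within each nonempty block, and let $\mu$ be the mean of these one or two averages.
\item Draw $S=\textsc{Sample}(dK^2\gamma^{-2}\min\{U,\gamma+\nu\mu\}\One_R)$. For $h\in V$ set
\[
\hat v(h)=\E[\One_{\Delta_h}c(X,h_0(X))]-\hE_S[\One_{\Delta_h}\xi\bar c].
\]
\item For each $j$, let $g_j$ minimize $\hat v_j$ over $V$, and set $\hat u_j(h)=\hat v_j(h)-\hat v_j(g_j)\ge0$.
\item Draw $S=\textsc{Sample}(K^2\lambda^\star(U))$. Set $\hat B_j=\min\{34\nu,\hE_S[c_j\One\{g_j(X)\ne Y\}]\}$.
\item Return a minimizer $\hat h$ of $\psi(\hat u(h)+\hat B)$ over $V$.
\end{enumerate}

Only Step 6 queries outside a disagreement region. The algorithm reads $\tilde O(d\nu/\epsilon^2)$ stream examples and does not need to know $\theta$.

\subsection{Analysis}\label{sec:analysis}

The bounds are stated in terms of demands. A demand $(z,\lambda)$ asks for labels at density $\lambda$ on the least-logged fraction $z$ of the population.

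\begin{defn}
The \emph{demands} at $(\gamma,r)$ are the following pairs $(z,\lambda)$ with $z\le1$:
\begin{enumerate}
\item[(D1)] $\lambda=dz/\gamma^2$ and $\gamma\le z\le r$;
\item[(D2)] $\lambda=d/\gamma$ and $\gamma\le z\le\theta r$;
\item[(D3)] $\lambda=\beta/t^2$ and $z\ge4\beta$, for a $(\gamma,r)$-reversal with level $\beta$ and step $t$.
\end{enumerate}
A demand is \emph{unmet} by $m$ logged examples if $mq(z)<\lambda$. Let $\Lambda(\gamma,r,m)$ be the supremum of $z\lambda$ over unmet demands.
\end{defn}

For $\nu\le1/4$, the value $\Lambda(\epsilon,\nu,0)$ is the largest of the three terms in~\eqref{eq:intro}. The next two theorems are our main result.

\begin{thm}\label{thm:upper}
For every $a$-regular objective and every logging policy, Algorithm 1 succeeds with
\[
K^4\,\Lambda\Bigl(\frac{a\epsilon}{20k},\ 70k\nu,\ \Bigl\lfloor\frac m{K^4}\Bigr\rfloor\Bigr)\quad\text{queries.}
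\]
\end{thm}

\begin{thm}\label{thm:lower}
Fix any $a$-regular objective, any $d,\theta,\nu,\epsilon,m,q$, and $\delta=0.1$. If a learner succeeds with $n$ queries for all classes, weight maps and marginals with these parameters, then
\[
n\ge\frac15\,\Lambda\Bigl(\frac{25\epsilon}a,\ \frac\nu6,\ 10m\Bigr).
\]
Moreover, let $m=0$ and $\theta\ge2$. For every fixed class with at least three members, a learner that succeeds for all weight maps and marginals needs $n\ge T_\psi(25\epsilon/a,\nu/6)/3$, even if it is improper.
\end{thm}

Metrics such as the F-measure also involve true positives, and they are normalized by a class frequency that may be small. Let $\bC(h)=(\mathrm{TP},\mathrm{FP},\mathrm{FN})$ be the masses of true positives, false positives and false negatives. Then $F_1=2\mathrm{TP}/(2\mathrm{TP}+\mathrm{FP}+\mathrm{FN})$. Admissibility and success are defined as before.

\begin{thm}\label{thm:F}
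Let $m=0$, $0<\epsilon\le\phi\le1$, $0<p\le1$, $\nu=\phi p$ and $\theta\le1/\nu$.
\begin{enumerate}
\item[(a)] Suppose that $\Psi(h)=f(\bC(h)/p)$ whenever $l(h)\le34\nu$, where $f:\R^3\to\R$ has bounded first and second derivatives. Then a learner succeeds with
\[
\tilde O\Bigl(\frac{d\phi^2}{\epsilon^2}+\frac{d\theta\phi}{\epsilon}+\frac{\phi^3}{p\epsilon^2}\One\{\epsilon<C\phi^2\}\Bigr)
\]
queries. The constants depend only on the derivative bounds. This applies to $\Psi=1-F_1$ under the promise $p\le\Pr(Y=1)\le2p$.
\item[(b)] Take $\Psi=1-F_1$ with this promise, $p\le0.1$, $\delta=0.1$ and $\epsilon\le\phi/165$. In the worst case over classes, the first two terms are necessary up to constants. If $\epsilon\le\phi^2/165$, so is $\phi^3/(p\epsilon^2)$.
\item[(c)] In the setting of (b), suppose a learner is $\epsilon$-accurate with probability $0.9$ whenever $l(h^\star)\le p$. Then it makes $\Omega(\phi/(p\epsilon))$ queries in expectation on some distribution with $l(h^\star)\le\phi p$.
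\end{enumerate}
For $\theta\ge3$, the last bound of (b) and the bound of (c) hold for improper learners, and for every class with two members that are both positive at one point, both negative at a second, and different at a third.
\end{thm}

Here $l(h^\star)/p$ is within a factor $5$ of $1-F_1(h^\star)$, so $\phi$ measures the optimal loss. Part (c) shows that knowing the noise level matters for this objective. For thresholds with small $\phi$ and $\epsilon=\phi/165$, it reduces the label complexity from $\Omega(1/p)$ to a polylogarithm.

\subsection{Discussion}

We evaluate the bounds in several cases. The calculations are in Appendix~\ref{app:rev}.

\begin{itemize}
\item For the error rate and for cost-sensitive errors, $T_\psi=0$. The leading term has no disagreement coefficient, for any logging policy. The bound of~\cite{YCJ19} has one. That bound also adapts to the location of the mistakes of $h^\star$, so neither bound dominates on every instance.
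\item For every regular objective that is positively homogeneous and not linear, $T_\psi(\epsilon,\nu)=\Theta(\nu/\epsilon^2)$ once $\epsilon/\nu$ is small, with constants depending on $\psi$. Examples are the maximum and the Euclidean norm of the group errors. Choosing between two classifiers then takes as many labels as passive learning does.
\item Consider the second-moment-regularized risk $l(h)+\kappa\sqrt{\kappa^2+\E[w(X)\One\{h(X)\ne Y\}]}$, with weights in a fixed range $[1,M]$. This is the population objective of~\cite{YCJ19} up to an additive $\kappa^2$. For $\kappa^2\lesssim\nu$, we get $T_\psi=\Theta(\kappa^2/\epsilon^2)$ if $\epsilon\lesssim\kappa\sqrt\nu$, and $T_\psi=0$ if $\epsilon\gtrsim\kappa\sqrt\nu$. The obstacle they identified is therefore intrinsic for proper learners.
\item A small log can pay the whole price of non-decomposability. If $Q_0\ge q_0$, all demands (D3) are met once $mq_0$ exceeds $T_\psi$, up to logarithms. This threshold has no factor $d$.
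\item Properness matters when the coordinates are errors on $k$ disjoint groups. The classifier that follows $g_j$ on group $j$ is then $\epsilon$-optimal by Lemma~\ref{lem:diff}, and Step 6 is unnecessary. For label-dependent weights and for the F-measure, Theorems~\ref{thm:lower} and~\ref{thm:F} exclude this shortcut.
\end{itemize}

\section{Conclusion}

We have characterized the label complexity of regular non-decomposable objectives under any logging policy, and that of the F-measure. The labels needed beyond error minimization are those that rule out preference reversals, and their number is independent of the hypothesis class. The results assume a known marginal and a known noise bound, and they concern deterministic classifiers. We have not optimized the logarithms or the dependence on $k$, and the algorithm enumerates a cover of the class.

\appendix

\section{Preliminaries}

\subsection{Facts on Reversals}

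\begin{fact}\label{fact:rev}
Every $(\gamma,r)$-reversal has $\gamma<t\le\beta\le r$. For each $\beta'\in[t,\beta]$ there is a $(\gamma,r)$-reversal with step $t$ and level $\beta'$.
\end{fact}
\begin{proof}
Replacing $b$ by $b'$ moves both objective values in the same direction, each by at most $t$. Hence $\gamma<t$. To lower the level, subtract $\beta-\beta'\le\min\{b,b'\}$ from $b$ and $b'$, and add it to $u_j$ and $u'_j$.
\end{proof}

\begin{lem}\label{lem:chain}
Let $u,u',b^0,\dots,b^J\in\R_+^k$, where consecutive vectors $b^i$ differ in at most one coordinate. Assume that every $|u+b^i|$ and $|u'+b^i|$ is at most $r-J\gamma/a$. If
\[
\psi(u+b^0)\le\psi(u'+b^0)\quad\text{and}\quad\psi(u+b^J)>\psi(u'+b^J)+J\gamma/a,
\]
then for some $i,j$ there is a $(\gamma,r)$-reversal in coordinate $j$ with $(b,b')=(b^i_j,b^{i+1}_j)$.
\end{lem}
\begin{proof}
Put $v^i=u'+(i\gamma/a)\bo$. The inequality $\psi(u+b^i)\le\psi(v^i+b^i)$ holds at $i=0$. It fails at $i=J$ because $\psi$ is $1$-Lipschitz. Choose $i$ so that it holds at $i$ and fails at $i+1$. Then
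\[
\psi(u+b^{i+1})>\psi(v^{i+1}+b^{i+1})\ge\psi(v^i+b^{i+1})+\gamma.
\]
Absorbing the unchanged coordinates of $b^i$ into $u$ and $v^i$ gives the reversal.
\end{proof}

\begin{lem}\label{lem:subdiv}
If an $(\omega,r)$-reversal exists and $\gamma\le a\omega$, then $T_\psi(\gamma,2r)\ge a^2\omega^2/(16r\gamma^2)$.
\end{lem}
\begin{proof}
Let $J=\lfloor a\omega/\gamma\rfloor\ge a\omega/(2\gamma)$, so that $J\gamma/a\le\omega<r$. Join $b$ to $b'$ in $J$ steps through points with equally spaced square roots. Lemma~\ref{lem:chain} gives a $(\gamma,2r)$-reversal whose endpoints have square roots at most $\sqrt r/J$ apart. Its step satisfies $t\le2\sqrt{\beta r}/J$, so $\beta/t^2\ge J^2/(4r)$.
\end{proof}

\subsection{Lower Bound Techniques}

Suppose two instances differ only in the law of $Y$ given $X$. By the chain rule, the KL divergence between the laws of the learner's transcript is the expected sum, under the first instance, of the divergences of the labels it sees. If the learner distinguishes the instances with both error probabilities at most $0.1$, this divergence is at least $0.8\ln9>1.75$. For Bernoulli laws we use
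\[
\mathrm{KL}(p_1\|p_2)\le\frac{(p_1-p_2)^2}{p_2(1-p_2)}.
\]
A learner that succeeds with $n$ queries may be stopped before it exceeds $n$, so we assume that it never does.

\section{Deviation Bounds}

Every call to \textsc{Sample} uses fresh data, and we analyze it conditionally on the past.

\begin{fact}\label{fact:bern}
Let $S=\textsc{Sample}(\lambda)$ and $f\ge0$. Suppose that $f/\lambda\le s/\tau$ on $\{\lambda>0\}$ and $\E[f^2\lambda^{-1}\One\{\lambda>0\}]\le s^2/\tau$. Then with probability at least $1-2e^{-\tau/3}$,
\[
\bigl|\hE_S[f]-\E[f\One\{\lambda>0\}]\bigr|\le s.
\]
\end{fact}
This is Bernstein's inequality for the $m'+n'$ independent contributions to $\hE_S[f]$. Their second moments sum to $\E[f^2\lambda^{-1}\One\{\lambda>0\}]$.

\begin{fact}\label{fact:mult}
Let $Z_i\in[0,1]$ be a finite adapted sequence with conditional means $\bar Z_i$. Each of the inequalities $\sum Z_i\le2\sum\bar Z_i+\tau$ and $\sum\bar Z_i\le2\sum Z_i+2\tau$ holds with probability at least $1-e^{-\tau}$.
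\end{fact}
Indeed, $\exp\sum(Z_i-2\bar Z_i)$ and $\exp\sum(\bar Z_i/2-Z_i)$ are supermartingales.

\section{Technical Lemmas for Steps 1--5}

This section holds for any $0<\gamma\le\nu$ and does not use the objective. By Haussler's bound~\cite{H95}, the cover in Step 1 has at most $e(d+1)(2e/\gamma)^d$ members. For large $c_0$ this is at most $e^{dK/6}$. There are at most $\log_2(1/\nu)+3\le K$ calls to \textsc{Sample}, so the $m$ logged examples suffice.

Call an event \emph{likely} if it fails with probability $O((k+K)e^{-K/6})$, with an absolute implied constant. For large $c_0$, all the likely events below hold together with probability at least $1-\delta$. Each lemma assumes the events of the preceding ones. Let $h^\circ$ be a member of the cover within distance $\gamma$ of $h^\star$. Then $|L(h^\circ)-L(h^\star)|\le\gamma$ and $l(h^\circ)\le2\nu$.

\begin{lem}\label{lem:local}
It is likely that $h^\circ\in V\subseteq B(h^\circ,r)$ throughout Step 2. In that case $\Pr(R(V))\le2\theta r$ in each round. After Step 2, $\Pr(R)\le33\theta\nu$, and every $h\in V$ has $l(h)\le34\nu$ and $\Pr(\Delta_h)\le64\nu$.
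\end{lem}
\begin{proof}
The inclusions hold for $r=1$. Assume them for some $r\ge32\nu$, and let $l_R(h)=\Pr(h(X)\ne Y,\,X\in R(V))$. Then $l_R\le2r$ on $V$. Fact~\ref{fact:bern} with $s=r/16$ and $\tau=dK$, and a union bound, show that all estimates are within $r/16$ of $l_R$. Since $l_R(h^\circ)\le r/16$, the classifier $h^\circ$ survives. Every survivor $h$ satisfies
\[
\Pr(h(X)\ne h^\circ(X))\le l_R(h)+l_R(h^\circ)+\gamma\le\tfrac{3r}{16}+\tfrac r{16}+\tfrac r{32}<\tfrac r2.
\]
The other claims follow from the triangle inequality, from~\eqref{eq:promise}, and from the final value $r<32\nu$.
\end{proof}

\begin{lem}\label{lem:design}
We have $\mu\le1$ and $\E\mu(X)\le64\nu$. It is likely that, for all $h\in V$,
\[
\E\Bigl[\frac{\xi\One_{\Delta_h\cap R}}{\gamma+\nu\mu}\Bigr]\le564.
\]
The expectations are over a fresh example, with $\mu$ fixed.
\end{lem}
\begin{proof}
The first claims hold because $\mu$ is a convex combination of the functions $\One_{\Delta_h}$.

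Put $\tau=dK$. Let $\xi_i$ indicate that example $i$ enters the sample and is a mistake of $h_0$. At time $i$ the weight of $h$ is multiplied by $1+\rho_i(h)$, where
\[
\rho_i(h)=\frac{\gamma\xi_i\One_{\Delta_h}(X_i)}{\gamma+\nu\mu_i(X_i)}\in[0,1].
\]
By the definition of $\mu_i$, the total weight is multiplied by at most $1+\gamma\xi_i/\nu$. Since $\ln(1+\rho)\ge\rho/2$ on $[0,1]$,
\[
\sum_i\rho_i(h)\le2\ln|V|+\frac{2\gamma}\nu\sum_i\xi_i.
\]
The mean of $\sum\xi_i$ is at most $34\tau\nu/\gamma$. By Fact~\ref{fact:mult}, it is likely that $(\gamma/\nu)\sum\xi_i\le69\tau$, and then $\sum_i\rho_i(h)\le140\tau$. By the same fact and a union bound, it is likely that the conditional means satisfy $\sum_i\bar\rho_i(h)\le282\tau$ for all $h$.

Let $I$ be a nonempty block and $\mu_I$ the average of $\mu_i$ over it. Put $A_I=A$ for the logged block and $A_I=\calX\setminus A$ for the stream block. Jensen's inequality and $\mu_I\le2\mu$ give
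\[
\sum_{i\in I}\bar\rho_i(h)=\frac\tau{|I|}\sum_{i\in I}\E\Bigl[\frac{\xi\One_{\Delta_h\cap R\cap A_I}}{\gamma+\nu\mu_i}\Bigr]\ge\frac\tau2\,\E\Bigl[\frac{\xi\One_{\Delta_h\cap R\cap A_I}}{\gamma+\nu\mu}\Bigr].
\]
Now sum over the blocks. If the logged block is empty, so is $A$.
\end{proof}

\begin{lem}\label{lem:diff}
Let $B_j=L_j(g_j)\in[0,34\nu]$. It is likely that $|L_j(h)-\hat u_j(h)-B_j|\le6\gamma$ for all $h\in V$ and all $j$.
\end{lem}
\begin{proof}
On $\Delta_h$ exactly one of $h$ and $h_0$ is wrong. Therefore
\[
L(h)-L(h_0)=\E[\One_{\Delta_h}c(X,h_0(X))]-\E[\One_{\Delta_h}\xi\bar c].
\]
Let $f=\One_{\Delta_h}\xi\bar c_j\le2$, and let $\lambda$ be the density of Step 4. Restricting to $R$ changes $\E f$ by at most $2\gamma$. On $R$ we have $f/\lambda\le2\gamma/(dK^2)$. Lemma~\ref{lem:design} gives
\[
\E[f^2\lambda^{-1}\One_R]\le\frac{4\gamma^2}{dK^2}\Bigl(\int_\gamma^1\frac{dz}z+564\Bigr)\le\frac{\gamma^2}{dK}.
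\]
Apply Fact~\ref{fact:bern} with $s=\gamma$ and $\tau=dK$, and take a union bound. Every $\hat v_j(h)$ is then within $3\gamma$ of $L_j(h)-L_j(h_0)$. Subtract the estimates for $h$ and $g_j$.
\end{proof}

\begin{lem}\label{lem:cost}
Let $\Lambda'$ be the supremum of $z\lambda$ over the demands (D1) and (D2) at $(\gamma,\nu)$ that are unmet by $m_0$ examples. The conditional expected numbers of queries in Steps 2--4 sum to $O(K^3\Lambda')$.
\end{lem}
\begin{proof}
A call with density $\lambda$ queries only where $m_0q(U)<\lambda/K^3$. Let $G=\{U>\gamma,\ m_0q(U)<d/\gamma\}$. Since $q$ is nondecreasing, $m_0q(z)<d/\gamma$ for all $z\in[\gamma,\gamma+\Pr(G))$. The demands (D2) thus give
\begin{equation}\label{eq:G}
\frac d\gamma\min\{\theta\nu,\Pr(G)\}\le\Lambda'.
\end{equation}
Steps 2 and 3 query only in $G$. By Lemma~\ref{lem:local} and~\eqref{eq:G}, a round of Step 2 costs at most $dK^2r^{-1}\min\{2\theta r,\Pr(G)\}\le2K^2\Lambda'$, and Step 3 costs at most $33K\Lambda'$.

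For Step 4, split the points that may be queried into three sets.
\begin{itemize}
\item Points with $\nu\mu\le\gamma$ lie in $R\cap G$ and have density at most $2dK^2/\gamma$. They cost at most $66K^2\Lambda'$.
\item At a point of rank $z\in(\gamma,\nu]$, the demand $(z,dz/\gamma^2)$ is unmet. The density is therefore at most $K^2\Lambda'/z$. These points cost at most $K^2\Lambda'\ln(1/\gamma)$.
\item The remaining points have $U>\nu$ and density at most $2dK^2\nu\mu/\gamma^2$. If there are any, then $m_0q(\nu)<d\nu/\gamma^2$, so $d\nu^2/\gamma^2\le\Lambda'$. Since $\E\mu\le64\nu$, they cost at most $128K^2\Lambda'$.\qedhere
\end{itemize}
\end{proof}

\section{Proofs for Section~\ref{sec:analysis}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
All reversals in this proof are $(\gamma,\bar r)$-reversals.

\emph{The shared error.} Condition on Steps 1--5, which fixes $B=(B_1,\dots,B_k)$. Let $\mathcal T_j$ be the set of steps $t$ of reversals with level $\beta\ge B_j-6t$. We claim that it is likely that
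\begin{equation}\label{eq:shift}
|\hat B_j-B_j|\le5t\qquad\text{for all $j$ and all }t\in\mathcal T_j.
\end{equation}
Fix $j$ and one such reversal. Since $t\le\beta$, we have $B_j\le7\beta$. Fact~\ref{fact:rev} gives
\[
\lambda^\star(z)\ge\min\{z/4,\beta\}/t^2\ge1/t\qquad\text{for }z\ge4t.
\]
Since a step never exceeds its level, $\lambda^\star(z)$ is always either $0$ or at least $4/z$. For $z<4t$ it is therefore either $0$ or at least $1/t$.

Let $f=c_j\One\{g_j(X)\ne Y\}\le1$, so that $\E f=B_j$, and let $\lambda=K^2\lambda^\star(U)$. The set $\{\lambda=0\}$ has mass at most $4t$. Outside it, $f/\lambda\le t/K^2$, and
\[
\E[f^2\lambda^{-1}\One\{\lambda>0\}]\le\frac1{K^2}\Bigl(4t^2+4t^2\ln\frac1\gamma+\frac{B_jt^2}\beta\Bigr)\le\frac{t^2}K.
\]
By Fact~\ref{fact:bern}, $|\hE_S[f]-B_j|\le5t$ except with probability $2e^{-K/3}$. Truncation at $34\nu$ can only reduce this error. Letting $t$ decrease to $\inf\mathcal T_j$ and taking a union bound over $j$ proves~\eqref{eq:shift}.

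\emph{Accuracy.} Put $u=\hat u(\hat h)$ and $u'=\hat u(h^\circ)$. Then $\psi(u+\hat B)\le\psi(u'+\hat B)$. Move from $\hat B$ to $B$ one coordinate at a time, with six equal steps per coordinate. Every point of this path has norm at most $34k\nu$. Lemma~\ref{lem:diff} gives $|u|,|u'|\le35\nu$, and $6k\gamma/a\le\nu$. The norm condition of Lemma~\ref{lem:chain} thus holds with $J=6k$ and radius $\bar r$.

Suppose that $\psi(u+B)>\psi(u'+B)+6k\gamma/a$. That lemma then gives, for some $j$, a reversal with step $t=|\hat B_j-B_j|/6>0$ and level at least $B_j-6t$. This contradicts~\eqref{eq:shift}. Applying Lemma~\ref{lem:diff} to $\hat h$ and $h^\circ$, we conclude that
\[
\Psi(\hat h)\le\Psi(h^\circ)+12k\gamma+6k\gamma/a\le\Psi(h^\star)+19k\gamma/a\le\Psi(h^\star)+\epsilon.
\]

\emph{Queries.} Write $\Lambda=\Lambda(\gamma,\bar r,m_0)\ge\Lambda'$. Step 6 queries at rank $z$ only if $m_0q(z)<\lambda^\star(z)$. In that case $z>4\gamma$, and the demands (D3) give $z\lambda^\star(z)\le\Lambda$. This step therefore costs at most $K^2\Lambda\ln(1/\gamma)$ in expectation. With Lemma~\ref{lem:cost}, the conditional means sum to $O(K^3\Lambda)$.

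If $\Lambda=0$, these means vanish and no query is made. Otherwise $\Lambda\ge1$, because every demand has $z\lambda\ge1$. By Fact~\ref{fact:mult}, it is then likely that the number of queries is $O(K^3\Lambda)+K\le K^4\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\gamma=25\epsilon/a$ and $r=\nu/6$. Fix a demand $(z,\lambda)$ at $(\gamma,r)$ with $10mq(z)<\lambda$. Let $X=(U,W)$ be uniform on the unit square, with $Q_0=q(U)$. The expected number of labels seen in $\{U\le z\}$, logged or queried, is at most $N=n+mzq(z)$. We show that $N\ge0.3z\lambda$, which gives $n\ge z\lambda/5$.

\emph{A class for (D1) and (D2).} Use $W$ to divide $\{U\le z\}$ into $d$ equal cells, and each cell into $J\ge2$ equal pieces. A classifier selects one piece per cell and labels it $+1$. It labels the other pieces $-1$. On $\{U>z\}$ all classifiers agree and are correct. This class has VC dimension $d$, and its disagreement region has mass $z\le\theta\nu$. Take $c\equiv\bo$, so that excess objective is at least $a$ times excess error. Draw a target classifier uniformly.

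For (D1), let $J=2$. On $\{U\le z\}$, let $Y$ agree with the target with probability $(1+\eta)/2$, where $\eta=\gamma/(2z)$. For (D2), let $J=\lceil4z/\gamma\rceil\in[4,5z/\gamma]$ and use noiseless labels. Both families are admissible. In both, selecting the wrong piece in a fraction $\alpha$ of the cells gives excess error at least $0.4\gamma\alpha$. Success forces $\alpha\le0.1$, so $\E\alpha\le0.19$.

\emph{Demand (D1).} Comparing with fair labels on $\{U\le z\}$ shows that the transcript carries at most $\eta^2N$ nats about the target. The target has $d$ independent fair bits. By Fano's inequality for each bit and concavity of the binary entropy $H_2$, the information is at least $d(\ln2-H_2(0.19))\ge d/5$. Hence $N\ge d/(5\eta^2)=0.8z\lambda$.

\emph{Demand (D2).} Let $n_i$ count the labels seen in cell $i$, reading the logged labels first. Fix all randomness except the target piece of that cell, and consider the run in which every label there is $-1$. Suppose the target avoids the first $\lfloor J/4\rfloor$ points of the cell examined in this run, and $n_i\le J/4$. Then the actual run coincides with this run, whose answer is right for only one target piece. Consequently
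\[
\Pr(\text{cell $i$ is right})\le\frac{J/4+1}J+\Pr(n_i>J/4)\le\frac12+\frac{4\E n_i}J.
\]
The average over $i$ is at least $0.81$. Hence $N\ge0.31dJ/4\ge0.31z\lambda$.

\emph{Demand (D3).} Take the reversal $(j,u,u',b,b')$ and put $u''=u'+(\gamma/2)\bo$. Regularity gives
\begin{equation}\label{eq:two}
\psi(u+b\be_j)<\psi(u''+b\be_j)-\epsilon,\qquad\psi(u+b'\be_j)>\psi(u''+b'\be_j)+\epsilon.
\end{equation}
Since $|u|+|u''|\le3r\le1/2$, there are disjoint sets $A_-,A_+\subseteq\{W>1/2\}$ with masses $|u|$ and $|u''|$. On $A_-$ let $Y=-1$ and $c=u/|u|$, with $A_-$ empty if $u=0$. On $A_+$ let $Y=+1$ and $c=u''/|u''|$. Elsewhere let $c=\be_j$. On $\{U\le z,\ W\le1/2\}$, let $Y=-1$ with probability $2b/z$ in one instance and $2b'/z$ in the other. All remaining labels are $+1$.

Let $\calH=\{h,h'\}$, where $h\equiv+1$ and $h'$ is negative exactly on $A_-\cup A_+$. Both instances are admissible, and the profiles are those in~\eqref{eq:two}. The learner must therefore distinguish the instances. Order them so that the second has the larger rate $2\beta/z\le1/2$. An informative label then has divergence at most $4t^2/(z\beta)=4/(z\lambda)$. Hence $N\ge1.75z\lambda/4$.

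\emph{Every class.} Among three distinct classifiers, two agree at some point $x_1$ and differ at another point $x_0$. After renaming the labels at $x_1$, both predict $+1$ there. In the last construction, collapse $A_-\cup A_+$ to $x_0$, with a random label and a weight that depends on the label. Collapse the rest to $x_1$, which has mass at least $1/2$ and carries negative labels of total mass $b$ or $b'$, both at most $1/6$.

A marginal on two points satisfies the disagreement bound with $\theta=2$. Predicting $-1$ at $x_1$ only increases the $j$th coordinate of a profile. By~\eqref{eq:two}, the prediction at $x_0$ of any $\epsilon$-optimal classifier therefore identifies the instance. Each label has divergence at most $4t^2/\beta$, so $n\ge\beta/(3t^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:F}]
(a) Let $L=(\mathrm{FP},\mathrm{FN})$, so that $\bC(h)=(\Pr(h(X)=1)-L_1(h),L_1(h),L_2(h))$. Run Steps 1--5 with $\gamma=p\epsilon/C_1$, where $C_1$ is large. By Lemma~\ref{lem:cost} and Fact~\ref{fact:mult}, they use $\tilde O(d\phi^2/\epsilon^2+d\theta\phi/\epsilon)$ queries.

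Suppose we have $\hat B$ with $|\hat B_j-B_j|\le t$ for $j=1,2$. Form $\hat\bC(h)$ by substituting $\hat u(h)+\hat B$ for $L(h)$, and let $\hat h$ minimize $f(\hat\bC(h)/p)$ over $V$. By Lemma~\ref{lem:diff}, $\hat\bC(h)$ is within $24\gamma$ of $\bC(h)+\mathbf s$, where $\mathbf s$ does not depend on $h$ and $|\mathbf s|\le4t$. Bounded second derivatives give
\[
|f(x+y)-f(x'+y)-f(x)+f(x')|=O(|y|\,|x-x'|).
\]
Since $|\bC(\hat h)-\bC(h^\circ)|\le64\nu$ and $|\bC(h^\circ)-\bC(h^\star)|\le2\gamma$, it follows that
\[
\Psi(\hat h)-\Psi(h^\star)=O(\gamma/p+\phi t/p).
\]
If $\epsilon\ge C\phi^2$ with $C$ large, take $\hat B=0$ and $t=34\nu$. Otherwise take $t=p\epsilon/(C_1\phi)$ and run Step 6 with the constant density $K(34\nu/t^2+1/t)$. Fact~\ref{fact:bern} gives the required accuracy, and the cost is $\tilde O(\phi^3/(p\epsilon^2))$.

For $1-F_1$, the relevant points $\bC(h)/p$ lie in the compact set $\{x\ge0:1\le x_1+x_3\le2,\ x_2\le34\}$. The function $(x_2+x_3)/(2x_1+x_2+x_3)$ is smooth near this set, and a fixed smooth cutoff gives $f$.

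\emph{The first two terms in (b).} Use the constructions for (D1) and (D2) with $\gamma=100p\epsilon\le\nu$. Take $z=\nu$ for the first and $z=\min\{\theta\nu,1/2\}$ for the second. On $\{U>z\}$, make a set of mass $p$ positive and the rest negative. For every classifier and every target,
\[
\Pr(h(X)=1)=\Pr(Y=1)=p+z/J\in[p,2p].
\]
Thus $1-F_1(h)=l(h)/(2p+2z/J)$. Success forces excess error at most $4p\epsilon$, so again $\alpha\le0.1$. The earlier arguments give $\Omega(d\phi^2/\epsilon^2)$ and $\Omega(d\theta\phi/\epsilon)$.

\emph{The remaining bounds.} Let $h$ and $h'$ be positive at $x_+$ and negative at $x_-$, with $h(x_0)=-1$ and $h'(x_0)=+1$. Put $\rho=\phi p/3$ and $t=55p\epsilon/\phi$, and let $t\le b_0\le p/3$. Define a distribution as follows:
\begin{itemize}
\item $x_+$ has mass $p$ and label $+1$;
\item $x_0$ has mass $\rho$ and is positive with probability $\eta\le1/2$;
\item $x_-$ has the remaining mass, at least $13/15$, and carries positive labels of total mass $b\in[0,2b_0]$.
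\end{itemize}
Then $p\le\Pr(Y=1)\le2p$. With $Z_b=2p+\rho\eta+b\le3p$, we have
\[
F_1(h)=\frac{2p}{Z_b}\ge\frac23,\qquad F_1(h')-F_1(h)=\frac{\rho\,(2\eta-F_1(h))}{Z_b+\rho}.
\]
By continuity, choose $\eta\in(0,1/2)$ so that the difference vanishes at $b=b_0$. At $b=b_0\pm t$ it then has opposite signs, and its magnitude is at least
\[
\frac\rho{4p}\cdot\frac{2pt}{(3p)^2}=\frac{\phi t}{54p}>\epsilon.
\]
A classifier that is positive at $x_-$ has $F_1\le4p/(13/15)<1/2$. One that is negative at both $x_-$ and $x_+$ has $F_1\le2\rho\eta/p\le1/3$. So any accurate learner, proper or not, distinguishes $b=b_0-t$ from $b=b_0+t$. The optimal classifier is $h$ or $h'$, and it has error at most $b+\rho$. The disagreement bound holds with $\theta=3$ for any class, and with $\theta=1$ for $\{h,h'\}$.

The positive rate at $x_-$ is at most $1/13$, so each label has divergence at most $5t^2/b_0$. The expected number of queries under $b=b_0-t$ is therefore at least $b_0/(3t^2)$.

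For (b), take $b_0=\rho$, which is at least $t$ when $\epsilon\le\phi^2/165$. Both instances have $l(h^\star)\le\phi p$, and the bound is $\Omega(\phi^3/(p\epsilon^2))$. For (c), take $b_0=t$. The first instance has $l(h^\star)\le\phi p$, the second has $l(h^\star)\le p$, and the bound is $\phi/(165p\epsilon)$.
\end{proof}

\section{Proofs and Examples for Section~\ref{sec:rev}}\label{app:rev}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
(a) Put $\eta=a\gamma/5$. Choose $\chi$ and $w$ that approximate $\psi$ within $\eta$ up to norm $2r$. Let $v,v',v+s,v'+s\in\R_+^k$ have norm at most $r$, and suppose that $\psi(v)\le\psi(v')$. For $v''=v'+(3\eta/a)\bo$ we have $\psi(v)\le\psi(v'')-3\eta$. This forces $\langle w,v\rangle<\langle w,v''\rangle$, an inequality that survives translation by $s$. Hence
\[
\psi(v+s)\le\psi(v''+s)+2\eta\le\psi(v'+s)+\gamma,
\]
and there is no $(\gamma,r)$-reversal.

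(b) Put $\omega=a^2N_\psi(r)/(9k^2)$. Then $\gamma\le a\omega$. Also $\omega\le r/k$, because $N_\psi(r)\le r$. By Lemma~\ref{lem:subdiv}, it suffices to find an $(\omega,2r/a)$-reversal. Suppose there is none.

The function $\chi(s)=\psi(s\bo)$ has slope between $a$ and $1$. So for each $u$ there is a unique $g(u)\in[0,|u|/a]$ with $\psi(u)=\chi(g(u))$. Let $u,v\ge0$ with $|u+v|\le r$. Apply Lemma~\ref{lem:chain} to $u$ and $g(u)\bo$, in both orders, along a path of $k$ steps from $0$ to $v$. Then apply it to $v$ and $g(v)\bo$, along such a path from $0$ to $g(u)\bo$. We obtain
\[
|\psi(u+v)-\psi(g(u)\bo+v)|\le\frac{k\omega}a,\qquad|\psi(g(u)\bo+v)-\chi(g(u)+g(v))|\le\frac{k\omega}a.
\]
It follows that
\[
|g(u+v)-g(u)-g(v)|\le\eta:=2k\omega/a^2.
\]

Let $w_j=g(r\be_j)/r$ and $f_j(s)=g(s\be_j)-w_js$ on $[0,r]$. Let $E=\sup|f_j|$, which is finite. For $s\le r/2$, doubling gives $|f_j(s)|\le(E+\eta)/2$. For $s>r/2$, the identity $f_j(r)=0$ gives $|f_j(s)|\le|f_j(r-s)|+\eta$. Hence $E\le3\eta$. Splitting $u$ into its coordinates yields
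\begin{equation}\label{eq:lin}
|g(u)-\langle w,u\rangle|\le4k\eta\qquad\text{for }|u|\le r.
\end{equation}
Since $\chi$ is $1$-Lipschitz, $N_\psi(r)\le4k\eta=\frac89N_\psi(r)$. This is a contradiction.
\end{proof}

\begin{example}[Homogeneous objectives]
If $\psi(su)=s\psi(u)$ for all $s\ge0$, then $N_\psi(r)=rN_\psi(1)$. Suppose that $N_\psi(1)=0$. Then Theorem~\ref{thm:dich}(a) excludes all reversals, and the derivation of~\eqref{eq:lin} applies with every small $\omega>0$. So $g$ is linear, and hence so is $\psi=\psi(\bo)g$. Every nonlinear $\psi$ therefore has $N_\psi(1)>0$. Theorem~\ref{thm:dich}(b) and the bound $T_\psi\le r/\gamma^2$ give $T_\psi(\gamma,r)=\Theta(r/\gamma^2)$ for small $\gamma/r$.
\end{example}

\begin{example}[Second-moment regularization]
Fix $M>1$, and let constants depend on $M$. For weights $w(x)\in[1,M]$, take $c=(M-w,w-1)/(M-1)$. The regularized risk is then given by
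\[
\psi(u)=|u|+\kappa\sqrt{\kappa^2+u_1+Mu_2},
\]
which is regular after division by $1+M/2$.

Replacing $b$ by $b'$ changes the two linear parts equally. It moves the two regularizers in the same direction, each by at most $\kappa\sqrt M\,|\sqrt b-\sqrt{b'}|\le\kappa\sqrt M\,t/\sqrt\beta$. Hence $T_\psi(\gamma,r)\le M\kappa^2/\gamma^2$, and there is no reversal when $\gamma\ge\kappa\sqrt{Mr}$.

For the converse, let $\rho=r/(18M)$ and assume that $\kappa^2\le\rho$. Take $u'=(0,\rho)$ and $u=(s,0)$, with $s\in[\rho,M\rho]$ chosen so that $\psi(u)=\psi(u')$. Then $\Gamma=s-\rho$ satisfies
\[
\Gamma=\frac{\kappa\,((M-1)\rho-\Gamma)}{\sqrt{\kappa^2+M\rho}+\sqrt{\kappa^2+s}},\qquad\text{so}\qquad\Gamma\ge\frac{(M-1)\kappa\sqrt\rho}{4\sqrt M}.
\]
Adding $8M\rho\,\be_1$ to both profiles more than doubles both square roots. The difference of the regularizers is thus more than halved, while the linear parts still differ by $\Gamma$. This is a $(\Gamma/2,r/2)$-reversal. Lemma~\ref{lem:subdiv} gives $T_\psi(\gamma,r)=\Omega(\kappa^2/\gamma^2)$ whenever $\gamma$ is at most a small constant times $\kappa\sqrt r$.
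\end{example}

\end{document}
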